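\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Df}{\mathcal{D}_f}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\prior}{\pi_{\mathrm{p}}}
\newcommand{\hprior}{\hat\pi_{\mathrm{p}}}
\newcommand{\trisk}{\tilde R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{Change of measure for Gaussian posteriors\\ under weak penalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
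Total variation, the Hellinger distance and the reverse Kullback--Leibler divergence are too weak to give vanishing PAC-Bayes bounds for arbitrary posteriors and bounded losses. We show that for Gaussian posteriors all of them give bounds of order $n^{-1/2}$, for every prior and with no dependence on the dimension. This follows from one change-of-measure inequality. To every prior $\prior$ we attach an explicit measure $\hprior$ such that
$\KL(\pi,\hprior)\le K e^{2\KL(\nu,\pi)}(1+\KL(\nu,\prior))$
for all Gaussian $\pi$ and all probability measures $\nu$, where $K$ is universal. From it we obtain the optimal bound for each of the usual weak $f$-divergences. We also prove that the worst-case generalisation gap of any family of Gaussian posteriors is determined, up to universal constants, by its Shannon capacity.
\end{abstract}

\section{Introduction}

PAC-Bayes bounds certify a randomised predictor by adding to its empirical risk a penalty, which measures how far the posterior has moved from a prior (see \cite{Alq}). Picard-Weibel and Guedj \cite{PG} read the underlying change of measure as a Fenchel--Young inequality, and identify the moment of the generalisation gap that each $f$-divergence requires (see also \cite{Beg,AG,OH}). Among the questions that they leave open are
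\begin{itemize}
\item whether penalties weaker than the Kullback--Leibler divergence (KL) can give efficient bounds;
\item whether the Legendre transform of the penalty drops significantly, and can still be bounded explicitly, when posteriors are confined to a variational family.
\end{itemize}

On the first question, Kuzborskij et al.\ \cite{Kuz} replaced the generator $t\log t$ by one growing like $t\sqrt{\log t}$. Generators of at most linear growth, such as those of total variation, Hellinger and reverse KL, meet an obstruction. A posterior at total variation $1/2$ from the prior can put half of its mass on predictors that overfit. The corresponding inequalities of \cite{PG} therefore involve the supremum of the generalisation gap. The same obstruction constrains the event-wise inequalities of \cite{LFG} and the total variation bounds of \cite{Ami,BOF}: a bound that is valid for all posteriors cannot vanish at fixed total variation, unless the loss class has further structure.

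In this paper we treat the two questions together, and show that the obstruction disappears on the Gaussian family. The mean and covariance of the posterior are unrestricted, the prior is arbitrary, and the loss is merely measurable. A Gaussian can be rebuilt from any part of itself by taking affine combinations of independent draws. We determine the entropy cost of doing so, and find that it does not depend on the dimension (Theorem~\ref{thm:main}). For instance, for losses in $[0,1]$ and $n$ independent observations, with probability at least $1-\delta$ every Gaussian $\pi$ has generalisation gap at most
\[
\frac{C}{\sqrt n}\left(\frac{\sqrt{\log(e/\epsilon)}}{\epsilon}+\sqrt{\log(1/\delta)}\right),
\qquad \epsilon=1-\TV(\pi,\prior).
\]
The dependence on $\epsilon$ is optimal, including the logarithm. More generally, the optimal bound for a weak $f$-divergence can be read from a one-dimensional Gaussian integral (Theorem~\ref{thm:weak}). The form of the family matters, since no such bound holds for uniform distributions on boxes.

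We also determine how much can be gained by restricting posteriors to any given set of Gaussians. It is a standard consequence of the KL bound that small channel capacity implies generalisation, and this has been proposed as an explanation for the success of Gaussian mean-field inference \cite{Kun}. Theorem~\ref{thm:cap} proves the converse for every set of Gaussians, up to a universal constant.

Several ideas in the proof are borrowed. Using rotations to show that an entropic optimiser is Gaussian follows Geng and Nair \cite{GN}. Minimising a functional that balances progress against cost follows Gowers, Green, Manners and Tao \cite{GGMT}. Conditioning on some variables to make the others nearly independent is the device of \cite{RT}. Our measure $\hprior$ is modelled on Wild's sums in kinetic theory \cite{Wil}. A dimension-free Steinhaus lemma for sets of large Gaussian measure appears in \cite{Son}. Here we need sets of small measure, normalised sums, and control of the entropy.

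\section{Notation}

Predictors are points of $\R^d$. We write $\G$ for the set of Gaussian measures on $\R^d$ with invertible covariance, $\gamma$ for the standard Gaussian, and $\pi[D]=\int D\,\dd\pi$. The letters $c,C$ denote positive universal constants, which may change from line to line. The empirical and true risks are $R$ and $\trisk$. The prior $\prior$ is any probability measure on $\R^d$ that does not depend on the data.

For probability measures $\pi,\mu$ and $s>0$, the affinity and the overlap are
\[
a(\pi,\mu)=\int\sqrt{\dd\pi\,\dd\mu},\qquad
\omega_{\pi,\mu}(s)=\int\min(\dd\pi,s\,\dd\mu).
\]
The Hellinger metric is $H=\sqrt{2-2a}$. Recall that $\TV=1-\omega(1)\le\sqrt{1-a^2}$ and $H^2\le \KL$. Besides the chain rule and data processing, we use three standard facts:
\begin{align}
\KL(\nu,\mu)&\le \KL(\nu,\mu')+\nu[\phi]\qquad\text{if }\mu\ge e^{-\phi}\mu'\text{ with }\phi\ge0,\label{eq:mono}\\
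-2\log a(\pi,\mu)&\le \KL(\nu,\pi)+\KL(\nu,\mu),\label{eq:aff}\\
\E\,\KL(\nu_\xi,\mu)&=\KL(\nu,\mu)+I(X;\xi).\label{eq:cond}
\end{align}
In \eqref{eq:cond}, $X$ has law $\nu$ and conditional law $\nu_\xi$ given a random variable $\xi$, and $I$ is the mutual information.

For $|t|\le1$, let $T_tg(x)=\int g(tx+\sqrt{1-t^2}\,w)\,\gamma(\dd w)$. This operator multiplies Hermite polynomials of degree $l$ by $t^l$. By Nelson's hypercontractivity theorem \cite{Nel},
\begin{equation}\label{eq:hyper}
\|T_tg\|_{L^4(\gamma)}\le\|g\|_{L^2(\gamma)}\qquad\text{whenever }t^2\le1/3 .
\end{equation}
A $k\times k$ matrix $O$ acts on $(\R^d)^k$ by $(Ox)_i=\sum_jO_{ij}x_j$. We write $\mathcal O_k$ for the group of orthogonal matrices that fix $\one=(1,\dots,1)$. These preserve $\pi^{\otimes k}$ for every $\pi\in\G$.

\section{From a prior to an absorbing prior}

Our penalty compares a posterior with the prior through an intermediate probability measure $\nu$:
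\begin{equation}\label{eq:W}
\W(\pi,\prior)=\inf_{\nu}\ e^{2\KL(\nu,\pi)}\bigl(1+\KL(\nu,\prior)\bigr).
\end{equation}
The choices $\nu=\pi$, $\nu=\prior$ and $\dd\nu\propto\sqrt{\dd\pi\,\dd\prior}$, for which \eqref{eq:aff} is an equality, give
\begin{equation}\label{eq:Wsimple}
\W(\pi,\prior)\le\min\left\{1+\KL(\pi,\prior),\ e^{2\KL(\prior,\pi)},\ a(\pi,\prior)^{-4}\right\}.
\end{equation}
The choice $\nu\propto\min(\pi,s\prior)$ gives
\begin{equation}\label{eq:Woverlap}
\omega_{\pi,\prior}(s)\ge\epsilon>0\quad\Longrightarrow\quad
\W(\pi,\prior)\le\epsilon^{-2}\bigl(1+\log(s/\epsilon)\bigr).
\end{equation}
Thus $\W$ is finite unless the two measures are mutually singular.

A posterior with small penalty may charge sets that the prior does not see. The moment term must therefore be taken under a larger measure, which we now build. For $m\ge3$, consider the sphere
\[
\mathbb S_m=\Bigl\{u\in\R^m:\ \sum_iu_i=\sum_iu_i^2=1\Bigr\}.
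\]
Let $S_m\mu$ be the law of $\sum_iu_iX_i$, where $u$ is uniform on $\mathbb S_m$, the $X_i$ have law $\mu$, and all are independent. The map $S_m$ commutes with affine maps of $\R^d$ and fixes every Gaussian. Call a probability measure $\mu$ \emph{absorbing} if
\begin{equation}\label{eq:absorb}
\mu\ge2^{-m-1}S_m\mu\qquad\text{for all }m\ge3 .
\end{equation}
Affine images of absorbing measures are absorbing.

Define $\hprior$ as the law of the output of the following procedure.
\begin{itemize}
\item With probability $7/8$, return a draw from $\prior$.
\item With probability $2^{-m-1}$, for each $m\ge3$, obtain $X_1,\dots,X_m$ from independent calls to the procedure, and return $\sum_iu_iX_i$ with $u$ uniform on $\mathbb S_m$.
\end{itemize}
The calls form a branching process with mean offspring $1/2$. The procedure therefore stops almost surely, and it uses $7/4$ draws from $\prior$ on average. Since
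\begin{equation}\label{eq:fixed}
\hprior=\tfrac78\prior+\sum_{m\ge3}2^{-m-1}S_m\hprior,
\end{equation}
the measure $\hprior$ is absorbing.

\section{Legendre transform over the Gaussian family}

Throughout this section $\mu$ is an absorbing measure and $\eta=10^{-16}$. For $G\in\G$, let $g$ be the density with respect to $G$ of the absolutely continuous part of $\mu$, and set $\phi_G=\max(0,-\log g)$. Then $\mu\ge e^{-\phi_G}G$.

\subsection{An upper bound under a covering assumption}

We first assume that a multiple of $\mu$ covers almost all of some Gaussian $G$. This is enough to control the divergence of every Gaussian from $\mu$.

\begin{lemma}\label{lem:spread}
Let $G\in\G$ and $L\ge1$ satisfy $G(\phi_G>L)\le\eta$. Then for all $\pi\in\G$,
\[
\KL(\pi,\mu)\le1700\,L\,a(\pi,G)^{-4}.
\]
\end{lemma}

\begin{proof}
After an affine change of variables, $G=\gamma$ and $\pi=\N(b,\Lambda)$ with $\Lambda=\mathrm{diag}(\lambda_j)$. Write $\phi=\phi_\gamma$.

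\emph{Step 1: flat coefficients.} Let $m\ge4$ be even, and call $u\in\mathbb S_m$ flat if $\max_iu_i^2\le36/m$. A uniform point of $\mathbb S_m$ can be written as
\[
u=\frac{\one}{m}+\sqrt{1-\frac1m}\ \frac{z-\bar z\one}{|z-\bar z\one|},
\]
where $z$ is standard Gaussian in $\R^m$ and $\bar z$ is the mean of its coordinates. With probability at least $8^{-m}$, the first half of the $z_i$ lie in $[1,2]$ and the others lie in $[-2,-1]$. On this event $|z_i-\bar z|\in[1/2,5/2]$ for all $i$. Hence $|u_i|\le1/m+5/\sqrt m$, and $u$ is flat.

Define $F_m$ like $S_m$, with $u$ conditioned to be flat. We extend it to finite measures as the image of the corresponding product measure. By \eqref{eq:absorb},
\begin{equation}\label{eq:flat}
\mu\ge2^{-m-1}8^{-m}F_m\mu\ge e^{-3m}F_m\mu .
\end{equation}

\emph{Step 2: the tail of $\phi$.} Take $m=108$, so that flat vectors satisfy $u_i^2\le1/3$. Let $y\ge1$ and $E=\{\phi>y\}$. Since $\mu\ge e^{-y}1_{E^c}\gamma$, inequality \eqref{eq:flat} gives
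\[
\mu\ge e^{-3m-my}F_m(1_{E^c}\gamma).
\]
Let $W_1,\dots,W_m$ be independent with law $\gamma$. The density of $F_m(1_{E^c}\gamma)$ with respect to $\gamma$ at $x$ is
\[
\E_u\,\PP\Bigl(W_i\notin E\text{ for all }i\ \Big|\ \sum_iu_iW_i=x\Bigr)\ \ge\ 1-\Psi(x),
\qquad\Psi=\E_u\sum_iT_{u_i}1_E .
\]
Therefore $\phi\le3m+my+\log2\le540y$ almost everywhere on $\{\Psi\le1/2\}$. By \eqref{eq:hyper}, $\|\Psi\|_4\le m\sqrt{\gamma(E)}$, and Markov's inequality yields
\[
\gamma(\phi>540y)\le216^4\,\gamma(\phi>y)^2 .
\]
As $216^4\eta\le10^{-6}$, induction gives $\gamma(\phi>540^jL)\le10^{-6j}\eta$ for all $j\ge0$. Consequently
\begin{equation}\label{eq:phi2}
\gamma[\phi^2]\le L^2\Bigl(1+\eta\sum_{j\ge0}540^{2j+2}10^{-6j}\Bigr)\le2L^2 .
\end{equation}

\emph{Step 3: the parameters of $\pi$.} A Gaussian integral gives $A:=a(\pi,\gamma)^{-4}=Be^t$, where
\[
B=\prod_j\frac{(1+\lambda_j)^2}{4\lambda_j}=\prod_j\Bigl(1+\frac{(\lambda_j-1)^2}{4\lambda_j}\Bigr),
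\qquad t=\sum_j\frac{b_j^2}{1+\lambda_j}.
\]
Hence $\max_j(1+\lambda_j)\le4B$ and $\sum_j(\lambda_j-1)^2/\lambda_j\le4B$. It follows that $\|\Lambda-I\|_F\le4A$, that $|b|^2\le4Bt\le4A$, and that
\begin{equation}\label{eq:klgauss}
\KL(\pi,\gamma)\le\frac{|b|^2}2+\frac12\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le4A .
\end{equation}

\emph{Step 4: sharing the change of measure among many summands.} Now choose an even $m\in[288A,290A]$. For flat $u$, let $Q_u$ be the probability measure with density $\frac{\dd\pi}{\dd\gamma}(\sum_iu_ix_i)$ with respect to $\gamma^{\otimes m}$. Then $\KL(Q_u,\gamma^{\otimes m})=\KL(\pi,\gamma)$. Under $Q_u$, the sum $\sum_iu_ix_i$ has law $\pi$, and $x_i$ has law $\N(u_ib,I+M_i)$ with $M_i=u_i^2(\Lambda-I)$.

Since $u_i^2\le1/(8A)$, we have $\|M_i\|_F\le1/2$ and $|u_ib|^2\le1/2$. The density of $x_i$ with respect to $\gamma$ thus has squared $L^2(\gamma)$ norm
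\[
\det(I-M_i^2)^{-1/2}\exp\bigl(u_i^2\,b^\top(I-M_i)^{-1}b\bigr)\le(3/4)^{-1/2}e\le4 .
\]
By Cauchy--Schwarz and \eqref{eq:phi2}, $Q_u[\phi(x_i)]\le2\sqrt2L$. Then \eqref{eq:mono} gives
\[
\KL(Q_u,\mu^{\otimes m})\le4A+2\sqrt2\,mL .
\]
Apply data processing to the map $(u,x)\mapsto\sum_iu_ix_i$, with $u$ uniform among flat vectors. The same bound then holds for $\KL(\pi,F_m\mu)$. Finally, \eqref{eq:flat} gives $\KL(\pi,\mu)\le3m+4A+2\sqrt2\,mL\le1700AL$.
\end{proof}

\subsection{Recognising an approximate Gaussian}

To find a Gaussian that satisfies the covering assumption, we use a stable form of the Maxwell--Kac--Bernstein characterisation. Stability results of this type have a long history (see \cite{MK,EGK}). The next lemma serves only as a tool, and we claim no novelty for it. We include a proof because the constant must not depend on $d$. Passing from local to global stability along a continuous flow is a known method, used for instance in \cite{DEFFL}.

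Let $J=\frac23\one\one^\top-I\in\mathcal O_3$, and set $\varepsilon(\rho)=H(\rho^{\otimes3},J\rho^{\otimes3})$, where $J\rho^{\otimes3}$ is the image measure.

\begin{lemma}\label{lem:maxwell}
If $\rho$ has a Lebesgue density and $\varepsilon(\rho)<1/6$, then $\TV(\rho,G)\le\varepsilon(\rho)$ for some $G\in\G$.
\end{lemma}

\begin{proof}
Let $\alpha(\rho)=\sup_{G\in\G}a(\rho,G)>0$ and $\theta(\rho)=\sqrt{1-\alpha(\rho)^2}$.

\emph{The supremum is attained.} For every set $E$ we have $a(\rho,G)\le\sqrt{\rho(E)}+\sqrt{G(E^c)}$. Suppose that the parameters of $G$ leave every compact set. Along a subsequence, either $G$ gives vanishing mass to every fixed ball, or $G$ concentrates on slabs of vanishing width. Take for $E$ the complement of a large ball in the first case, and the slab in the second. In both cases $a(\rho,G)\to0$. A maximiser therefore exists, and it suffices to prove $\theta(\rho)\le\varepsilon(\rho)$.

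\emph{Local estimate.} We claim that for every $\rho$ with a density,
\begin{equation}\label{eq:local}
\theta(\rho)\le1/6\quad\Longrightarrow\quad\theta(\rho)\le\varepsilon(\rho).
\end{equation}
Both quantities are affine invariant, so we may assume that the maximiser is $\gamma$, and that $\theta>0$. Write $\psi=\sqrt{\dd\rho/\dd\gamma}=\alpha+\theta U$, where $\gamma[U]=0$ and $\gamma[U^2]=1$. The derivatives of $\sqrt{\dd\N(b,\Sigma)/\dd\gamma}$ in $(b,\Sigma)$ at $(0,I)$ span the Hermite polynomials of degrees $1$ and $2$. By maximality, $\psi$ is orthogonal to them. So $U=\sum_{l\ge3}U_l$, with $U_l$ of Hermite degree $l$.

Let $V(x)=U(x_1)+U(x_2)+U(x_3)$. Each row of $J$ has the entries $-1/3,2/3,2/3$ in some order. In $L^2(\gamma^{\otimes3})$ we thus have
\[
\langle V,V\circ J\rangle=\sum_{i,j}\langle U,T_{J_{ij}}U\rangle
=3\sum_{l\ge3}\bigl((-1/3)^l+2(2/3)^l\bigr)\|U_l\|^2\le\frac53 .
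\]
As $\|V\|^2=3$, it follows that $\|V-V\circ J\|^2\ge8/3$. Moreover,
\[
\|\psi^{\otimes3}-\alpha^3-\alpha^2\theta V\|^2=3\alpha^2\theta^4+\theta^6\le3\theta^4 .
\]
Hence
\[
\varepsilon(\rho)=\|\psi^{\otimes3}-\psi^{\otimes3}\circ J\|\ge\sqrt{8/3}\,(1-\theta^2)\theta-2\sqrt3\,\theta^2 .
\]
The right-hand side is at least $\theta$ when $\theta\le1/6$, which proves \eqref{eq:local}.

\emph{Global estimate.} Let $\rho_t=\rho*\N(0,tI)$ for $t\ge0$. Since $J$ preserves $\N(0,tI)^{\otimes3}$, data processing gives $\varepsilon(\rho_t)\le\varepsilon(\rho)$. By \eqref{eq:local}, $\theta(\rho_t)$ never lies in the interval $(\varepsilon(\rho),1/6]$. The path $t\mapsto\rho_t$ is continuous in total variation, so $\theta(\rho_t)$ is continuous. It tends to $0$ as $t\to\infty$, because
\[
\TV\bigl(\rho_t,\N(0,tI)\bigr)\le\int\TV\bigl(\N(x,tI),\N(0,tI)\bigr)\,\rho(\dd x)\longrightarrow0 .
\]
By the intermediate value theorem, $\theta(\rho_0)\le\varepsilon(\rho)$.
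\end{proof}

\subsection{Removal of the covering assumption}

\begin{theorem}[Change of measure for Gaussian posteriors]\label{thm:main}
There is a universal constant $K$ such that for every $d$, every probability measure $\prior$ on $\R^d$ and every $\pi\in\G$,
\begin{equation}\label{eq:main}
\KL(\pi,\hprior)\le K\,\W(\pi,\prior).
\end{equation}
Consequently, for every measurable $D$ that is bounded below and every $\lambda>0$,
\begin{equation}\label{eq:FY}
\forall\pi\in\G,\qquad\pi[D]\le\lambda\log\hprior\bigl[e^{D/\lambda}\bigr]+\lambda K\,\W(\pi,\prior).
\end{equation}
\end{theorem}

In the language of \cite{PG}, the Legendre transform of $K\W(\cdot,\prior)$ restricted to $\G$ is at most $\log\hprior[e^D]$.

\begin{proof}
Inequality \eqref{eq:FY} follows from \eqref{eq:main} and the Donsker--Varadhan formula. To prove \eqref{eq:main}, assume $\W(\pi,\prior)<\infty$. Let $\mu=\hprior$ and define
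\[
\tau(\nu)=2\KL(\nu,\pi)+\log\bigl(1+\KL(\nu,\mu)\bigr),\qquad\tau_*=\inf_\nu\tau(\nu).
\]
Since $\mu\ge\frac78\prior$, we have $e^{\tau_*}\le2\W(\pi,\prior)$. It therefore suffices to show that $\KL(\pi,\mu)\le Ce^{\tau_*}$. By \eqref{eq:cond} and concavity of the logarithm, if $X$ has law $\nu$ then
\begin{equation}\label{eq:taucond}
\E\,\tau(\nu_\xi)\le\tau(\nu)+3I(X;\xi).
\end{equation}
Fix a universal integer $q\ge2$ so large that, with $k=4q$ and $\beta=1+\log k$,
\begin{equation}\label{eq:q}
2\sqrt{6\beta/q}\le\eta/2 .
\end{equation}

\emph{Step 1: rotating a near-minimiser.} Choose $\nu$ with $\tau(\nu)\le\tau_*+1$. Let $X$ have law $\nu^{\otimes k}$, let $O$ be an independent Haar element of $\mathcal O_k$, and let $Y=OX$. The law of $Y$ is invariant under $\mathcal O_k$, and in particular it is exchangeable. Each row of $O$ is uniform on $\mathbb S_k$, so each $Y_i$ has law $S_k\nu$.

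Write $h=\KL(\nu,\pi)$, $h_0=\KL(S_k\nu,\pi)$ and $I_j=I(Y_{j+1};Y_1,\dots,Y_j)$, with $I_0=0$. Since $\mathcal O_k$ preserves $\pi^{\otimes k}$, the chain rule and data processing give
\begin{equation}\label{eq:total}
0\le\sum_{j=0}^{k-1}I_j=\KL\bigl(\mathrm{law}(Y),\pi^{\otimes k}\bigr)-kh_0\le k(h-h_0).
\end{equation}
By \eqref{eq:absorb} and data processing, and because $k\ge8$,
\[
1+\KL(S_k\nu,\mu)\le1+(k+1)\log2+k\,\KL(\nu,\mu)\le k\bigl(1+\KL(\nu,\mu)\bigr).
\]
Therefore $\tau_*\le\tau(S_k\nu)\le\tau_*+\beta-2(h-h_0)$, and so
\begin{equation}\label{eq:near}
h-h_0\le\beta/2,\qquad\tau(S_k\nu)\le\tau_*+\beta .
\end{equation}

\emph{Step 2: conditioning.} By exchangeability, $I_j$ is non-decreasing in $j$. Each of the last $2q$ terms of the sum in \eqref{eq:total} is at least $I_{2q}$, so $I_{2q}\le\beta$ by \eqref{eq:near}. Hence there is an even $j\le2q-2$ with $I_{j+2}-I_j\le\beta/q$.

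Let $\xi=(Y_1,\dots,Y_j)$, and let $\Xi_\xi$ be the conditional law of $(Y_{j+1},Y_{j+2},Y_{j+3})$ given $\xi$. Almost surely its three marginals are equal, and we call them $\rho_\xi$. It is also almost surely invariant under $J$, because the matrix that applies $J$ to these three coordinates and fixes the others belongs to $\mathcal O_k$. By the chain rule and exchangeability,
\begin{align*}
\E\,\KL(\Xi_\xi,\rho_\xi^{\otimes3})&=I(Y_{j+2};Y_{j+1}\mid\xi)+I(Y_{j+3};Y_{j+1},Y_{j+2}\mid\xi)\\
&=(I_{j+1}-I_j)+(I_{j+2}-I_j)\le2\beta/q .
\end{align*}
By \eqref{eq:taucond} and \eqref{eq:near}, the non-negative variable $\tau(\rho_\xi)-\tau_*$ has mean at most $\beta+3I_j\le4\beta$. Markov's inequality, applied to both variables, gives a value of $\xi$ for which $\Xi=\Xi_\xi$ is $J$-invariant and $\rho=\rho_\xi$ satisfies
\[
\KL(\Xi,\rho^{\otimes3})\le6\beta/q,\qquad\tau(\rho)\le\tau_*+12\beta .
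\]
The measure $\rho$ has a density, since $\KL(\rho,\pi)<\infty$. By the triangle inequality and \eqref{eq:q}, $\varepsilon(\rho)\le2H(\Xi,\rho^{\otimes3})\le\eta/2$. Lemma~\ref{lem:maxwell} now provides $G\in\G$ with $\TV(\rho,G)\le\eta/2$.

\emph{Step 3: the common part of $\rho$ and $G$.} Let $p=1-\TV(\rho,G)\ge1/2$ and $\rho'=\min(\rho,G)/p$. Write $\rho=p\rho'+(1-p)\rho''$ for a probability measure $\rho''$. Apply \eqref{eq:taucond} to the label of this mixture, whose entropy is at most $\log2$. Using $\tau(\rho'')\ge\tau_*$, we obtain
\[
p\bigl(\tau(\rho')-\tau_*\bigr)\le12\beta+3\log2 .
\]
Set $h'=\KL(\rho',\pi)$ and $L'=\KL(\rho',\mu)$. Since $\beta$ is universal, this reads
\begin{equation}\label{eq:budget}
e^{2h'}(1+L')\le Ce^{\tau_*}.
\end{equation}
As $\rho'\le2G$, we have $\KL(\rho',G)\le\log2$, and \eqref{eq:aff} gives $a(\pi,G)^{-4}\le4e^{2h'}$.

Let $L=2(1+L')/\eta$. Let $E$ be the set $\{\phi_G>L\}$, from which we remove a Lebesgue null set that carries the singular part of $\mu$. Then $\mu(E)\le e^{-L}$, and the Donsker--Varadhan formula gives
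\[
L\rho'(E)\le L'+\log\mu\bigl[e^{L1_E}\bigr]\le L'+\log2 .
\]
Thus $G(\phi_G>L)\le(1-p)+\rho'(E)\le\eta$. By Lemma~\ref{lem:spread} and \eqref{eq:budget},
\[
\KL(\pi,\mu)\le1700\cdot\frac{2(1+L')}{\eta}\cdot4e^{2h'}\le Ce^{\tau_*}.\qedhere
\]
\end{proof}

\section{Consequences for Learning Theory}

\subsection{PAC-Bayesian bounds for Gaussian posteriors}

The measure $\hprior$ does not depend on the data. For Gaussian posteriors, $K\W(\pi,\prior)$ may therefore replace $\KL(\pi,\prior)$ in any PAC-Bayes bound that holds for all priors and depends on the prior only through an increasing function of KL. This includes the fast-rate bound of \cite{Mau}. The following instance needs neither bounded losses nor independent observations.

\begin{corollary}\label{cor:pb}
Assume that $\PP(\trisk(x)-R(x)>t)\le e^{-nt^2/(2\sigma^2)}$ for all $x\in\R^d$ and $t>0$. For every $\prior$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
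\[
\forall\pi\in\G,\qquad\pi\bigl[(\trisk-R)_+\bigr]\le2\sigma\sqrt{\frac{K\,\W(\pi,\prior)+\log(2/\delta)}{n}} .
\]
\end{corollary}

\begin{proof}
Let $D=n(\trisk-R)_+^2/(4\sigma^2)$. Then $\PP(D(x)>t)\le e^{-2t}$, so $\E e^{D(x)}\le2$. By Markov's inequality, $\hprior[e^D]\le2/\delta$ with probability at least $1-\delta$. Conclude with \eqref{eq:FY} for $\lambda=1$ and Jensen's inequality.
\end{proof}

The bound stated in the introduction follows from Hoeffding's inequality and \eqref{eq:Woverlap} with $s=1$.

\begin{remark}[Comparison with the better-than-KL bound]
The bound of \cite{Kuz} has leading term of order at least $Z/\sqrt n$, where $Z$ is the divergence of $\pi$ from $\prior$ generated by $|t-1|\sqrt{\log(1+(t-1)^2)}$. We always have $\W\le11+64Z^2$, while $Z$ can be arbitrarily large with $\W$ bounded.
\end{remark}

\begin{proof}
For $t\ge2$ the generator is at least $\frac t2\sqrt{\log t}$. Taking $\log s=1+16Z^2$ gives $\pi(\dd\pi/\dd\prior>s)\le1/2$, so \eqref{eq:Woverlap} applies with $\epsilon=1/2$. For the second claim, take $\prior=(1-\kappa)\pi(\cdot\mid E)+\kappa\pi$ with $\pi(E)=1/2$. Then $\TV(\pi,\prior)\le1/2$, and $Z\to\infty$ as $\kappa\to0$.
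\end{proof}

\subsection{From variational family to generalisation gap}

For a family $\Q$ of posteriors, define its worst-case generalisation gap and its capacity by
\[
\Delta_n(\Q)=\sup\ \E\sup_{\pi\in\Q}\pi[\trisk-R],\qquad
\cC(\Q)=\inf_\mu\sup_{\pi\in\Q}\KL(\pi,\mu).
\]
The first supremum is over all data distributions and all measurable losses $\ell$ with values in $[0,1]$, where $R=\frac1n\sum_i\ell(\cdot,z_i)$ for i.i.d.\ observations $z_i$. Kemperman's theorem \cite{Kem} states that $\cC(\Q)$ is the Shannon capacity of $\Q$, that is, the supremum of $\sum_\pi w_\pi\KL(\pi,\sum_{\pi'}w_{\pi'}\pi')$ over finitely supported probability vectors $w$ on $\Q$. In particular, $\cC(\Q)$ is the supremum of the capacities of the finite subfamilies of $\Q$.

Our lower bounds rest on a simple construction.

\begin{lemma}\label{lem:code}
Let $M\ge3$ and $\pi_1,\dots,\pi_M\in\Q$. Suppose that $A_1,\dots,A_M$ are disjoint sets with $\frac1M\sum_i\pi_i(A_i)\ge1/2$. Then $\Delta_n(\Q)\ge c\min\{1,\sqrt{(\log M)/n}\}$.
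\end{lemma}

\begin{proof}
Let each observation $z$ be uniform on $\{0,1\}^M$. Let $\ell(x,z)$ be the $i$th coordinate of $z$ when $x\in A_i$, and $1/2$ when $x$ is in none of the sets. The values $D_i$ of $\trisk-R$ on the sets $A_i$ are independent, and each is a sum of $n$ random signs divided by $2n$.

Let $\iota$ be an index maximising $D_i$, with ties broken uniformly, and let $v=\E\max_iD_i$. By symmetry, $\iota$ is uniform and $\E[\sum_jD_j\mid\iota]=0$. So $\E[D_j\mid\iota=i]$ equals $v$ for $j=i$, and $-v/(M-1)$ otherwise. Hence $\E\,\pi_\iota[\trisk-R]\ge v/2-v/4=v/4$.

It remains to recall why $v\ge c\min\{1,\sqrt{(\log M)/n}\}$. Split the sample into
$b=\min\{n,\max\{1,\lfloor\log_{11}(M-1)\rfloor\}\}$
blocks, each of size at least $n/(2b)$. By the Paley--Zygmund inequality, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $1/11$. So $D_i\ge\frac16\sqrt{b/n}$ with probability at least $11^{-b}$. With probability at least $1/11$, this happens for some $i\ge2$. Finally, Jensen's inequality in $D_1$ gives $v\ge\E(\max_{i\ge2}D_i)_+$.
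\end{proof}

\begin{theorem}[Generalisation gap of a Gaussian family]\label{thm:cap}
For all $d$ and $n$ and every non-empty $\Q\subset\G$,
\[
c\min\Bigl\{1,\sqrt{\cC(\Q)/n}\Bigr\}\ \le\ \Delta_n(\Q)\ \le\ \min\Bigl\{1,\sqrt{\cC(\Q)/(2n)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bound is classical. The Donsker--Varadhan formula and Hoeffding's lemma give $\Delta_n(\Q)\le\lambda\cC(\Q)+1/(8n\lambda)$ for all $\lambda>0$. For the lower bound we may assume that $\Q$ is finite.

\emph{Large capacity.} If $\cC(\Q)$ exceeds a universal constant $C_0$, there is an integer $M\ge3$ with
\[
\log M\ge c\,\cC(\Q),\qquad16K\bigl(1+\log(16M)\bigr)<\cC(\Q).
\]
No probability measure $\mu$ can satisfy $\omega_{\pi,\mu}(4M)\ge1/4$ for all $\pi\in\Q$. Otherwise \eqref{eq:Woverlap} and Theorem~\ref{thm:main}, applied with $\prior=\mu$, would give $\cC(\Q)\le16K(1+\log(16M))$.

The overlap is concave and continuous in $\mu$ on the convex hull of $\Q$. By the minimax theorem, there is a probability vector $w$ on $\Q$ such that $\sum_\pi w_\pi\omega_{\pi,\mu}(4M)\le1/4$ for every $\mu$ in this hull. Take $\mu=\sum_\pi w_\pi\pi$ and $E_\pi=\{\dd\pi/\dd\mu>4M\}$. Then
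\[
\sum_\pi w_\pi\,\pi(E_\pi)\ge\frac34,\qquad\mu(E_\pi)\le\frac1{4M}.
\]
We now use Shannon's random coding argument \cite{Sha}. Draw $\pi_1,\dots,\pi_M$ independently from $w$, and set $A_i=E_{\pi_i}\setminus\bigcup_{j\ne i}E_{\pi_j}$. These sets are disjoint, and $\E\,\pi_i(A_i)\ge3/4-(M-1)/(4M)\ge1/2$. Lemma~\ref{lem:code} therefore applies to some realisation.

\emph{Small capacity.} Let $\cC(\Q)\le C_0$, and let $v$ be the total variation diameter of $\Q$. Choose $\pi,\pi'\in\Q$ and a set $A$ with $\pi(A)-\pi'(A)=v$. A loss equal to one fair bit on $A$, and to $1/2$ elsewhere, gives $\Delta_n(\Q)\ge cv/\sqrt n$. This suffices if $v\ge1/600$.

Otherwise, assume after an affine map that $\gamma\in\Q$. By \cite[Theorem~1.8]{AAL}, if $\TV(\N(b,\Lambda),\gamma)\le v<1/600$, then $|b|$ and $\|\Lambda-I\|_F$ are at most $200v$. The first inequality of \eqref{eq:klgauss} then gives $\cC(\Q)\le Cv^2$, which completes the proof.
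\end{proof}

Thus, among bounds that hold for all bounded losses and uniformly over a Gaussian family, none improves by more than a universal factor on the KL bound with the best prior.

\begin{remark}[The form of the family matters]\label{rem:box}
Let $\prior$ be uniform on $[0,1]^M$, and let $\pi_i$ be uniform on the box whose $i$th side is $[0,2]$ and whose other sides are $[0,1]$. These posteriors are log-concave product measures. They satisfy $\TV(\pi_i,\prior)=1/2$, $\KL(\prior,\pi_i)=\log2$ and $\W(\pi_i,\prior)\le4$. The parts of the boxes outside the cube are disjoint, and each has mass $1/2$. By Lemma~\ref{lem:code}, the worst-case gap is at least $c$ as soon as $M\ge e^n$. Corollary~\ref{cor:pb} therefore fails for this family.
\end{remark}

\section{Optimal bounds for weak $f$-divergences}

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and view $f''$ as a measure. We use the integral representation (see \cite{LV})
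\begin{equation}\label{eq:rep}
\Df(\pi,\prior)=\int_{(0,\infty)}\bigl(\min(1,s)-\omega_{\pi,\prior}(s)\bigr)f''(\dd s).
\end{equation}
It equals $\prior[f(\dd\pi/\dd\prior)]$ when $\pi\ll\prior$, and it charges singular mass at the usual rate $f'(\infty)$. Call $f$ \emph{weak} if it is not affine and $f''((s,\infty))=o(1/\sqrt{\log s})$ as $s\to\infty$. Every generator with $f'(\infty)<\infty$ in Table~1 of \cite{PG} is weak. For $r\ge1$, define
\[
d_f(r)=\Df\bigl(\N(0,r^2),\N(0,1)\bigr).
\]

\begin{theorem}[Optimal bound under weak penalisation]\label{thm:weak}
For every weak $f$ there is $r_0(f)$ such that the following holds for all $r\ge r_0(f)$.
\begin{enumerate}
\item[(i)] If $\Df(\pi,\prior)\le d_f(r)$, then $\W(\pi,\prior)\le40r^2$.
\item[(ii)] For all $n$, with universal constants $c$ and $C$,
\[
c\min\Bigl\{1,\frac r{\sqrt n}\Bigr\}\le\sup_{d,\,\prior}\Delta_n\bigl(\{\pi\in\G:\Df(\pi,\prior)\le d_f(r)\}\bigr)\le C\min\Bigl\{1,\frac r{\sqrt n}\Bigr\}.
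\]
\end{enumerate}
The lower bound already holds for $\prior=\gamma$ and centred posteriors with diagonal covariance.
\end{theorem}

\begin{proof}
Since $f$ is weak, we can choose $r_0\ge14$ so that for all $r\ge r_0$,
\begin{equation}\label{eq:r0}
f''\bigl([1/r,e^{r^2}]\bigr)>2r\,f''\bigl((e^{r^2},\infty)\bigr).
\end{equation}

(i) Let $\omega_r$ be the overlap of $\N(0,r^2)$ and $\N(0,1)$, and let $\zeta$ be a standard normal variable. The ratio of the two densities at $x$ lies between $1/r$ and $e^{x^2/2}/r$. Thus $\omega_r(s)=s$ for $s\le1/r$, which shows that $d_f(r)<\infty$. For $s\in[1/r,e^{r^2}]$,
\begin{equation}\label{eq:omegar}
\omega_r(s)\ge\max\Bigl\{\frac1r,\ \PP\bigl(r|\zeta|\le\sqrt{2\log(sr)}\bigr)\Bigr\}\ge\frac{\sqrt{1+\log(sr)}}{2r}.
\end{equation}
For the last step, use the first term when $\log(sr)\le3$. Otherwise use $\PP(|\zeta|\le y)\ge0.47y$, which holds for $y\in[0,2]$.

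Write $\omega=\omega_{\pi,\prior}$. Suppose that $\omega\le\omega_r/2$ on the whole interval $[1/r,e^{r^2}]$. Since $\omega(s)\le s=\omega_r(s)$ for $s<1/r$, \eqref{eq:rep} and \eqref{eq:r0} would give
\[
\Df(\pi,\prior)-d_f(r)\ge\frac1{2r}f''\bigl([1/r,e^{r^2}]\bigr)-f''\bigl((e^{r^2},\infty)\bigr)>0,
\]
contrary to the assumption. So $\omega(s)\ge\sqrt{1+\log(sr)}/(4r)$ for some $s\ge1/r$. By \eqref{eq:Woverlap},
\[
\W(\pi,\prior)\le16r^2\,\frac{1+\log(4sr)}{1+\log(sr)}\le40r^2 .
\]

(ii) By (i) and Theorem~\ref{thm:main}, the family has capacity at most $40Kr^2$. This gives the upper bound.

For the lower bound, let $d=M=\lceil e^{r^2/32}/20\rceil$, so that $M\ge3$ and $\log M\ge r^2/64$. Take $\prior=\gamma$ and $\pi_i=\N(0,I+(r^2-1)e_ie_i^\top)$. Then $\Df(\pi_i,\prior)=d_f(r)$. The sets
\[
A_i=\{x:\ |x_i|>r/4,\ |x_j|\le r/4\text{ for all }j\ne i\}
\]
are disjoint, and $\pi_i(A_i)\ge\PP(|\zeta|>1/4)-2(M-1)e^{-r^2/32}\ge0.7$. Lemma~\ref{lem:code} concludes the proof.
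\end{proof}

Table~\ref{tab} lists the resulting rates. By Corollary~\ref{cor:pb}, all the upper bounds hold on one event, so the divergence may be chosen after seeing the data.

\begin{table}[htbp]
\centering
\caption{For Gaussian posteriors at divergence $\mathcal D$ from the prior, the worst-case gap has order $\min\{1,r/\sqrt n\}$. The order of $r$ is given as $\mathcal D$ approaches its largest value, with constants that may depend on $p$.}
\label{tab}
\vspace{0.5em}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
Divergence & $f(t)$ & Order of $r$\\\hline\hline
Total variation & $|t-1|/2$ & $\epsilon^{-1}\log^{1/2}(1/\epsilon)$, \ $\epsilon=1-\mathcal D$\\\hline
Vincze--Le Cam & $(2-2t)/(t+1)$ & $\epsilon^{-1}\log^{1/2}(1/\epsilon)$, \ $\epsilon=2-\mathcal D$\\\hline
Jensen--Shannon & $\frac t2\log t-\frac{t+1}2\log\frac{t+1}2$ & $\epsilon^{-1}\log^{3/2}(1/\epsilon)$, \ $\epsilon=\log2-\mathcal D$\\\hline
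Squared Hellinger & $1-\sqrt t$ & $(1-\mathcal D)^{-2}$\\\hline
Power, $0<p<1$ & $1-t^p$ & $(1-\mathcal D)^{-1/p}$\\\hline
Reverse KL & $-\log t$ & $e^{\mathcal D}$\\\hline
Reverse Pearson & $t^{-1}-1$ & $\mathcal D$\\\hline
Power, $p<0$ & $t^p-1$ & $\mathcal D^{1/|p|}$\\\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of the rates in Table~\ref{tab}]
In each row we solve $d_f(r)=\mathcal D$ for large $r$. For $p<1$, the $p$th moment under $\N(0,1)$ of the density ratio is $r^{-p}(1-p+p/r^2)^{-1/2}$. For reverse KL, $d_f(r)=\log r+(r^{-2}-1)/2$. This gives the last five rows.

In the first three rows, $\epsilon=\int\omega_r(s)f''(\dd s)$. For $s\ge1/r$ and $y=\sqrt{2\log(sr)}$, we have $\omega_r(s)\le\PP(r|\zeta|\le y)+s\PP(|\zeta|>y)\le(y+2)/r$. Together with \eqref{eq:omegar}, this shows that $\omega_r(s)$ has order $\min\{1,\sqrt{1+\log(sr)}/r\}$ for $s\ge1/r$. The measures $f''$ are respectively $\delta_1$, $8(1+s)^{-3}\dd s$ and $\dd s/(2s(1+s))$. So $\epsilon$ has order $r^{-1}\log^{1/2}r$ in the first two rows, and $r^{-1}\log^{3/2}r$ in the third.
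\end{proof}

\begin{remark}[Both factors of $\W$ are needed]
Let $h\ge0$ and $L\ge100$. There are a prior and a family $\Q\subset\G$ with $\cC(\Q)\ge c\,e^{2h}L$, such that each $\pi\in\Q$ admits a measure $\nu$ with $\KL(\nu,\pi)\le h$ and $\KL(\nu,\prior)\le L$. Hence no other choice of $\hprior$ improves the order of $e^{2h}(1+L)$ in Theorem~\ref{thm:main}.
\end{remark}

\begin{proof}
Let $r^2=1+2Le^{2h}$, and take $M$ as in the proof of Theorem~\ref{thm:weak}. Let $\pi_i$ be the law on $\R\times\R^M$ of $(\zeta,W+\sqrt{r^2-1}\,\zeta e_i)$, where $\zeta$ and $W$ are independent standard Gaussians. Define $\nu_i$ in the same way with $\zeta\sim\N(0,e^{-2h})$, and let $\prior=\N(0,e^{-2h})\otimes\gamma$. Then $\KL(\nu_i,\pi_i)\le h$ and $\KL(\nu_i,\prior)=L$. Lemma~\ref{lem:code} applies to the sets $\R\times A_i$. Comparing it with the upper bound of Theorem~\ref{thm:cap} for large $n$ gives $\cC(\Q)\ge cr^2$.
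\end{proof}

\section{Perspectives}

\subsection{The value of the constant}
The constant $K$ produced by our proof is enormous, because $\eta$ is small and $k$ is correspondingly large. The results therefore settle rates, and do not yet improve numerical certificates. We do not know the best value of $K$. Using $\hprior$ itself carries little risk, since \eqref{eq:fixed} gives $\KL(\pi,\hprior)\le\KL(\pi,\prior)+\log(8/7)$ for every posterior.

\subsection{Other variational families}
The proof uses operations on samples that fix every member of the family without knowing its parameters. Remark~\ref{rem:box} shows that independence and log-concavity cannot replace this property. It would be interesting to know which exponential families satisfy a dimension-free inequality like \eqref{eq:main}.

\section{Conclusion}

Restricting posteriors to the Gaussian family changes which penalties can be used. Divergences that give no vanishing bound in general give bounds of order $n^{-1/2}$ in any dimension, and their optimal form is found by comparing $\N(0,r^2)$ with $\N(0,1)$. The whole gain can be obtained by enlarging the prior and keeping the KL penalty. With the best prior, that penalty gives the worst-case generalisation gap of every Gaussian family up to a universal constant.

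\end{document}
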